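\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Win}{\textsc{Winner}}
\newcommand{\Nec}{\mathsf{Necessity}}
\newcommand{\Pos}{\mathsf{Possibility}}
\newcommand{\Plu}{\mathrm{Plu}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dla}{\mathrel{\,{:}{-}\,}}

\title{Breaking Plurality Ties Fairly Can Put\\ Necessary Answers in P/poly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimelfeld, Kolaitis and Stoyanovich found a conjunctive query about election winners whose necessary answers are coNP-hard under every strict positional scoring rule. Their proof uses large ties, and no anonymous, neutral and Pareto-efficient rule can avoid large ties. We show that the hardness nevertheless does not extend to all such rules, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. By a probabilistic construction, we obtain an anonymous and neutral refinement of plurality under which the necessary and the possible answers of every union of conjunctive queries about the winners of one election have polynomial-size circuits. Two lower bounds delimit this example. Hardness survives every neutral tie-breaking of a strict scoring rule that uses only position counts, pairwise counts and a runoff. Once negated winner atoms are allowed, a single query is coNP-hard under every anonymous, neutral and Pareto-efficient rule.
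\end{abstract}

\section{Introduction}

A voting rule is usually expected to treat all voters alike (\emph{anonymity}) and all candidates alike (\emph{neutrality}). We call a rule with both properties \emph{fair}. It has long been known that a fair rule must sometimes declare a tie, since it cannot separate candidates who occupy symmetric places in the profile~\cite{Mou}.

Ties have a computational cost in the framework of Kimelfeld, Kolaitis and Stoyanovich~\cite{KKS}, where database queries refer to the winners of an election with partially known preferences. They proved that deciding whether a fixed conjunctive query holds in all completions can be coNP-complete, with two winner atoms under plurality and with three under every strict positional scoring rule. Kimelfeld, Kolaitis and Tibi~\cite{KKT} extended the study to unions of conjunctive queries, again for positional scoring rules.

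Both reductions of~\cite{KKS} encode a solution of an NP-complete problem as a set of tied winners. For plurality, the hardness disappears when ties are broken alphabetically: there is then one winner, and the possible winners can be found by network flow, as in~\cite{BD}. That remedy gives up neutrality. We ask whether fairness itself forces the hardness.

\smallskip\noindent\textbf{Motivating Example.}
Three parties $A$, $B$ and $C$ field two candidates each. Three voters rank the parties as
\[A\succ B\succ C,\qquad B\succ C\succ A,\qquad C\succ A\succ B,\]
and nothing is known about their preferences within a party. Choose $a\in A$, $b\in B$ and $c\in C$, and complete the profile so that everyone prefers the chosen member of each party. A Pareto-efficient rule cannot elect the other three candidates, and a fair rule cannot separate $a$, $b$ and $c$. So the winner set is $\{a,b,c\}$.

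With $\ell$ parties, every fair Pareto-efficient rule therefore produces all $2^\ell$ transversals as winner sets. This is the family on which the three-atom reduction of~\cite{KKS} rests, and it suggests that their theorem should hold for all such rules.

\smallskip\noindent\textbf{Contributions.}
Our main result refutes this suggestion, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. We construct a fair rule that always chooses among the plurality winners, and under which necessity and possibility are in $\mathrm{P/poly}$ for every union of conjunctive queries over ordinary relations and the winners of one election (Theorem~\ref{thm:main}). The forced ties remain, but only polynomially many possible winner sets are minimal under inclusion. The rule depends on a random string of polynomial length. Every string gives a fair deterministic rule, and almost every string works for all partial profiles of a given size simultaneously. We do not know an explicit choice.

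We then prove two lower bounds. The three-atom query stays coNP-hard for every strict scoring rule when ties are broken neutrally using position counts, pairwise counts and a runoff (Theorem~\ref{thm:standard}). For a query with negation, the suggestion above is correct: hardness holds under every fair Pareto-efficient rule (Theorem~\ref{thm:neg}).

\section{Preliminaries}

\paragraph{Profiles and rules.}
An election has $n$ voters and a set $C$ of $m$ candidates. A \emph{ranking} is a linear order of $C$. A \emph{profile} $\bT=(T_1,\dots,T_n)$ consists of rankings, and a \emph{partial profile} $\bP=(P_1,\dots,P_n)$ of partial orders. We call $\bT$ a \emph{completion} of $\bP$ if each $T_i$ extends $P_i$. Permutations of $C$ act \emph{freely} on rankings: a permutation is determined by the image of one ranking.

A \emph{rule} $f$ assigns to each profile a nonempty set of winners. It is \emph{anonymous} if it depends only on the multiset of rankings, and \emph{neutral} if it commutes with renaming the candidates. It is \emph{Pareto-efficient} if $c$ never wins when all voters prefer the same candidate to $c$. It \emph{refines} a rule $r$ if always $f(\bT)\subseteq r(\bT)$. Two profiles are \emph{isomorphic} if they differ by renaming candidates and voters.

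A \emph{positional scoring rule} $r$ awards $r(m,j)$ points for position $j$, where $r(m,1)\ge\dots\ge r(m,m)$ are computable in polynomial time, and elects the candidates of highest total. It is \emph{strict} if $r(m,1)>r(m,m)$ for all $m>1$. Plurality, written $\Plu$, has scores $(1,0,\dots,0)$. Its refinements are Pareto-efficient.

\paragraph{Queries.}
A database consists of ordinary relations and the partial profile of one election. Queries are Boolean and are built from ordinary atoms and atoms $\Win(x)$, which refer to this election under a fixed rule. They do not inspect individual preferences. As in~\cite{KKS}, $\Nec(q)$ asks whether $q$ holds in all completions of a given database, and $\Pos(q)$ whether it holds in some completion. We write UCQ for a union of conjunctive queries. The query shown in~\cite{KKS} to be hard for all strict scoring rules is
\[q_{\mathsf{3w}}()\dla \Win(x_1),\Win(x_2),\Win(x_3),R(x_1,x_2,x_3).\]

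\paragraph{Two tools.}
The first is the exact matching algorithm, in the weighted form obtained by subdividing edges.

\begin{theorem}[Mulmuley, Vazirani and Vazirani~\cite{MVV}]\label{thm:mvv}
Given a bipartite multigraph with nonnegative integer weights in unary and a target weight, a randomized polynomial-time algorithm finds a perfect matching of exactly that weight, if there is one, with probability at least $1/2$.
\end{theorem}

The second concerns a quantity studied by Erd\H{o}s and Selfridge~\cite{ES}.

\begin{lemma}\label{lem:sieve}
There is a constant $\varepsilon\in(0,1)$ such that any $k\ge2$ consecutive integers include at least $k^\varepsilon$ pairwise coprime ones.
\end{lemma}
\begin{proof}
Brun's sieve~\cite[Chapter~2]{HR} gives $\delta>0$ such that, for large $k$, any $k$ consecutive integers include at least $k/\log^2k$ with no prime factor below $k^\delta$. At most $\sum_{p\ge k^\delta}(k/p)^2=O(k^{2-\delta})$ pairs of them share a prime, so Tur\'an's theorem yields $k^{\delta/2}$ pairwise coprime ones. For bounded $k$, take two consecutive integers.
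\end{proof}

\section{A Fair Refinement of Plurality}

We break ties by hashing the isomorphism type of the profile, but only when a coarse summary of the profile certifies that it has no symmetry. When $n\le2$ or $m=1$, our rule is plurality itself. In this section, $n\ge3$ and $m\ge2$.

\paragraph{Sketches.}
For a ranking $\sigma$, let $\sigma^*$ be $\sigma$ with its first two candidates exchanged. We call $\{\sigma,\sigma^*\}$ a \emph{blurred ranking}. The \emph{sketch} of $\bT$ consists of two integer vectors. The vector $z(\bT)$, indexed by candidates, lists the plurality scores. The vector $y(\bT)$, indexed by blurred rankings, counts the voters whose ranking lies in each. Blurring is needed because the requirement that a candidate be a winner can tie voters together, leaving them free only to exchange their first two candidates around a cycle. Such a change may preserve a symmetry, and the sketch ignores it.

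\begin{definition}
Let $\pi$ be a permutation of $C$ of prime order $p$. An integer vector $w$, indexed by candidates or by blurred rankings, is \emph{$\pi$-balanced} if $w(\pi i)=w(i)$ for all $i$, and $p$ divides $w(i)$ whenever $\pi i=i$. A profile and its sketch are \emph{skew} if there is no such $\pi$ for which both $y$ and $z$ are $\pi$-balanced.
\end{definition}

The $\pi$-balanced vectors are closed under sums and differences. They include no unit vector $e_i$, and no $e_i-e_j$ with $i\ne j$.

\begin{lemma}\label{lem:rigid}
Skewness is decidable in polynomial time. If $\bT$ is skew, then only the identity permutation preserves its multiset of rankings.
\end{lemma}
\begin{proof}
If $y(\bT)$ is $\pi$-balanced, then $\pi T_1\in\{T_j,T_j^*\}$ for some $j$, which leaves at most $2n$ permutations to test. If a nonidentity permutation preserves the multiset, then so does a permutation $\pi$ of prime order $p$. The multiset splits into $\pi$-orbits of size $p$. The contribution of each orbit to $y$ and $z$ is $\pi$-invariant, and is $0$ or $p$ at every fixed index. Hence $\bT$ is not skew.
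\end{proof}

\paragraph{The rule.}
For a ranking $\sigma$ occurring in $\bT$, rename each candidate by its position in $\sigma$, write the rankings as permutation matrices, and sort them. This gives a string of $nm^2$ bits. Let $\mathrm{code}(\bT)$ be the least such string. Two profiles have the same code exactly when they are isomorphic. If $\bT$ is skew, then by Lemma~\ref{lem:rigid} a unique ranking $\sigma_\bT$ attains the code.

Put $K=9nm^3$. A \emph{lot} is a polynomial $\lambda$ of degree less than $K$ over the field with $2^{nm^2}$ elements. We identify these elements with bit strings and with integers, and we fix one lot for each pair $(n,m)$.

\begin{definition}
If $\bT$ is not skew, then $f_\lambda(\bT)=\Plu(\bT)$. Otherwise, let
\[j=\lambda(\mathrm{code}(\bT))\bmod(|\Plu(\bT)|+1).\]
If $j=0$, then $f_\lambda(\bT)=\Plu(\bT)$. If $j>0$, the only winner is the $j$th member of $\Plu(\bT)$ in the order $\sigma_\bT$.
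\end{definition}

For every choice of lots, $f_\lambda$ is a fair refinement of plurality, computable in polynomial time given the lot. The case $j=0$ serves only to keep the possible answers tractable.

We end the section with the closest earlier work. The existence of fair tie-breaking has been analyzed through group actions by Bubboloni and Gori~\cite{BG}, and breaking ties through a canonical form of the profile appears in the work of Xia~\cite{Xia}. The effect of tie-breaking on complexity has been studied for manipulation~\cite{OEH}. For partial profiles, Imber and Kimelfeld~\cite{IK} use a fixed tie-breaking order, which is not neutral. Our use of a hash function of limited independence, with a union bound over all short descriptions, follows Trevisan and Vadhan~\cite{TV}. We know of no earlier result on necessary answers under fair tie-breaking.

\section{Complexity of Necessary Answers}

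\subsection{Tractability for a Refinement of Plurality}

\begin{theorem}\label{thm:main}
There is a fair refinement of plurality, computable by polynomial-size circuits, under which $\Nec(q)$ and $\Pos(q)$ are in $\mathrm{P/poly}$ for every UCQ $q$.

More precisely, for each $(n,m)$, all but a $2^{-nm^2}$ fraction of the lots are \emph{good}, and for every UCQ both problems under $f_\lambda$ can be solved in randomized polynomial time given a good lot.
\end{theorem}

\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is a fair Pareto-efficient rule under which $\Nec(q)$ is not coNP-hard for any UCQ $q$.
\end{corollary}

The rest of this subsection proves the theorem. If $n\le2$ or $m=1$, we can try all choices of top candidates, so assume $n\ge3$ and $m\ge2$.

For a partial profile $\bP$, a nonempty $X\subseteq C$ and $1\le s\le n$, let $\cT(\bP,X,s)$ be the set of completions in which every member of $X$ has plurality score $s$ and no candidate has more. Call this set \emph{rich} if it contains $K$ pairwise non-isomorphic skew profiles. A random lot takes care of rich sets. The main work is to show that a set that is not rich has few sketches.

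\subsubsection{Good Lots}

A lot is \emph{good} if every rich set $\cT(\bP,X,s)$ contains a profile with $f_\lambda(\bT)=\Plu(\bT)$ and, for each $c\in X$, a profile with $f_\lambda(\bT)=\{c\}$.

\begin{lemma}\label{lem:lot}
A uniformly random lot is good with probability at least $1-2^{-nm^2}$.
\end{lemma}
\begin{proof}
There are at most $2^{nm^2}2^mn(m+1)\le2^{2nm^2}$ requirements. For each, fix $K$ skew profiles with distinct codes in the relevant set. The values of $\lambda$ at these codes are independent and uniform, and each has the required residue with probability at least $1/(2m+2)\ge1/(3m)$. The requirement fails with probability at most $e^{-K/(3m)}\le2^{-3nm^2}$.
\end{proof}

\subsubsection{Many Sketches Give Many Skew Profiles}

Fix $\cT=\cT(\bP,X,s)$. Let $\Omega$ be a set of rankings that is closed under $\sigma\mapsto\sigma^*$ and contains every ranking used in $\cT$. Let $t\ge1$ and $N=n+|\Omega|+t$.

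\begin{lemma}\label{lem:key}
There is an absolute constant $\beta$ such that, if $\cT$ has more than $N^\beta$ sketches, then at least $t$ of them are skew.
\end{lemma}

We treat $z$ and $y$ separately, in both cases by mixing two completions $\bT$ and $\bT'$. Let $w$ be $z$ or $y$, and put $\Delta=w(\bT')-w(\bT)$. For each voter, draw an arc from the index to which the voter contributes in $\bT$ to the corresponding index in $\bT'$. Decomposing these arcs into paths and cycles, and discarding the cycles, gives disjoint sets of voters that we call \emph{moves}. Switching the voters of one move from $\bT$ to $\bT'$ adds $e_a-e_b$ to $w$, where $\Delta(a)>0>\Delta(b)$, and the effects of all moves sum to $\Delta$. We call $a$ the \emph{head} and $b$ the \emph{tail} of the move.

Suppose that $\bT,\bT'\in\cT$. For $w=z$, any set of moves yields a member of $\cT$, since every score stays between its two original values. For $w=y$, the same holds if each voter has the same top candidate in $\bT$ and $\bT'$.

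The next lemma says that one permutation balances few of the resulting vectors.

\begin{lemma}\label{lem:box}
Let $w$ be an integer vector and $U$ a set of indices. For each $u\in U$, let $v(u,1),\dots,v(u,d_u)$ be indices outside $U$, and let $E_u\subseteq\{0,\dots,d_u\}$ be a nonempty set such that the integers $w(u)+j$, for $j\in E_u$, are pairwise coprime. For $x\in\prod_uE_u$, put
\[w_x=w+\sum_{u\in U}\sum_{j=1}^{x_u}\bigl(e_u-e_{v(u,j)}\bigr).\]
These $V=\prod_u|E_u|$ vectors are distinct, and for each $\pi$ of prime order at most $V^{15/16}$ of them are $\pi$-balanced.
\end{lemma}
\begin{proof}
The vectors are distinct because $w_x(u)=w(u)+x_u$. Write $\mu(A)=\sum_{u\in A}\log|E_u|$.

Consider any nonempty $B'\subseteq\prod_{u\in U'}E_u$, where $U'\subseteq U$. Call $u$ \emph{pinned} in $B'$ if for each $x\in B'$ there are at most two other coordinates such that every $x'\in B'$ agreeing with $x$ on them has $x'_u=x_u$. If all members of $U''\subseteq U'$ are pinned, then
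\begin{equation}\label{eq:pin}
\log|B'|\le\mu(U')-\mu(U'')/8.
\end{equation}
Indeed, let $x$ be uniform in $B'$ and let $A\subseteq U'$. Revealing first the coordinates in $A$ bounds the entropy of $x$ by $\mu(U')$ minus the expected $\mu$-weight of the other coordinates that they determine. For a uniformly random $A$, each $u\in U''$ is outside $A$ and determined with probability at least $1/8$. Averaging gives~\eqref{eq:pin}.

Let $B$ be the set of $x$ with $w_x$ $\pi$-balanced, and assume that it is nonempty. Put $U_1=\{u\in U:\pi u\in U\}$ and $U_2=U\setminus U_1$. Each $u\in U_1$ is pinned in $B$: if $\pi u=u$, coprimality allows only one value of $x_u$, and otherwise $x_{\pi u}$ determines $x_u$. So $\log|B|\le\mu(U)-\mu(U_1)/8$.

Next fix the coordinates in $U_1$, and let $B'$ be the corresponding part of $B$. For $x,x'\in B'$ and $\Delta=w_x-w_{x'}$, we have
\[\sum_{u\in U_2}|x_u-x'_u|=\sum_{u\in U_2}|\Delta(u)|=\sum_{u\in U_2}|\Delta(\pi u)|.\]
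The left side counts the terms $(u,j)$ present in just one of $w_x$ and $w_{x'}$. Each such term contributes $\pm1$ to one index outside $U$. Equality therefore forces all these indices to lie in $\pi U_2$, with no cancellation. Thus, if $x'_u<j\le x_u$, then $v(u,j)=\pi b$ for some $b\in U_2$ with $x_b<x'_b$, and in particular $b\ne u$. The same holds with $x$ and $x'$ exchanged.

Hence each $u\in U_2$ is pinned in $B'$, using those $b\in U_2\setminus\{u\}$ for which $\pi b$ is $v(u,x_u)$ or $v(u,x_u+1)$, where these are defined. Applying~\eqref{eq:pin} to each part gives $\log|B|\le\mu(U)-\mu(U_2)/8$. One of $\mu(U_1)$ and $\mu(U_2)$ is at least $\mu(U)/2$, which proves the bound.
\end{proof}

\begin{lemma}\label{lem:z}
Let $M=N^{96/\varepsilon}$. If the set $Z=\{z(\bT):\bT\in\cT\}$ has more than $(N^3M^4)^5$ members, then $\cT$ has at least $t$ skew sketches.
\end{lemma}
\begin{proof}
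Let $\Pi$ consist of the permutations of prime order that map some member of $\Omega$ into $\Omega$. Then $|\Pi|\le N^2$, and only members of $\Pi$ can balance $y(\bT)$ for $\bT\in\cT$. It suffices to find $t$ vectors of $Z$ balanced by no member of $\Pi$. Put $\mathrm{vol}(\Delta)=\prod_c(1+|\Delta(c)|)$.

\smallskip\noindent\emph{Case 1: $\mathrm{vol}(z'-z)>M$ for some $z,z'\in Z$.}
After exchanging $z$ and $z'$ if necessary, the set $U$ of candidates with $d_u=z'(u)-z(u)>0$ satisfies $\prod_{u\in U}(1+d_u)>M^{1/2}$. Apply Lemma~\ref{lem:box} to the moves from $z$ to $z'$, with sets $E_u$ supplied by Lemma~\ref{lem:sieve}. We obtain $V\ge M^{\varepsilon/2}=N^{48}$ members of $Z$, of which at most $N^2V^{15/16}\le V/2$ are balanced by a member of $\Pi$. At least $t$ remain.

\smallskip\noindent\emph{Case 2: $\mathrm{vol}(z'-z)\le M$ for all $z,z'\in Z$.}
Two members of $Z$ then differ in at most $h=\log_2M$ coordinates. On a given set of at most $h$ coordinates, the number of integer vectors with $\mathrm{vol}\le M$ is at most
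\begin{equation}\label{eq:vol}
M^2\Bigl(\sum_{j\in\mathbb Z}(1+|j|)^{-2}\Bigr)^h\le M^24^h=M^4.
\end{equation}
Fix $\pi\in\Pi$, and let $B$ be the set of $\pi$-balanced members of $Z$. Call $w\in Z$ a \emph{visible change} of $z\in B$ if, on each $\pi$-orbit of candidates (including fixed points), $w$ either agrees with $z$ or is not $\pi$-balanced. We count such pairs in two ways.

Suppose that $w$ is a visible change of $z$. It is unbalanced on at most $h$ orbits, and $z$ is determined by $w$ and the value of $z-w$ at one representative of each of them. By~\eqref{eq:vol}, each $w$ belongs to at most $M^4$ pairs.

Now fix $z\in B$ and let $z'$ range over $B$. The positive and negative supports of $z'-z$ are unions of orbits, and by~\eqref{eq:vol} they determine $z'$ up to $M^4$ choices. So one of the two supports takes at least $(|B|/M^4)^{1/2}$ values. Assume it is the positive one; otherwise exchange heads and tails below.

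Given $z'$, choose for each orbit in the positive support one move from $z$ to $z'$ with its head in that orbit. Place all chosen moves in a first group. For each orbit in the negative support on which their total effect is nonzero and balanced, transfer one move with its tail there to a second group. Unit vectors are unbalanced, so applying either group to $z$ gives a visible change of $z$. The two visible changes together determine the positive support. Hence $z$ has at least $(|B|/M^4)^{1/4}$ visible changes.

It follows that $|B|(|B|/M^4)^{1/4}\le M^4|Z|$, that is, $|B|\le M^4|Z|^{4/5}$. Summing over $\Pi$, at most $N^2M^4|Z|^{4/5}\le|Z|/2$ members of $Z$ are balanced, and at least $t$ remain.
\end{proof}

This count does not apply to $y$, for which two arbitrary members of $\cT$ cannot be mixed. We use instead the freeness of the action on rankings. The next proof adapts the averaging argument of Coulhon and Saloff-Coste~\cite{CS}.

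\begin{lemma}\label{lem:iso}
Let $g$ be an integer vector indexed by rankings, let $r\ge1$, and let $Q$ be a set of at least $12r$ permutations with $\|\pi g-g\|_1\le r$ for all $\pi\in Q$. Then some integer vector $g_0$ is invariant under $Q$ and satisfies $\|g-g_0\|_1\le r$.
\end{lemma}
\begin{proof}
We may assume that $Q$ contains the identity and is closed under inverses. Let $G$ be the group it generates. On each $G$-orbit $O$, let $g_0$ be an integer median of $g$. For $j\in\mathbb Z$, let $A_{O,j}$ be the smaller of $\{\sigma\in O:g(\sigma)\ge j\}$ and its complement in $O$. Then, for $\pi\in G$,
\[\|g-g_0\|_1=\sum_{O,j}|A_{O,j}|,\qquad \|\pi g-g\|_1=\sum_{O,j}|\pi A_{O,j}\mathbin\triangle A_{O,j}|.\]

Let $A$ be one of these sets, of size $a>0$. If $F\subseteq G$ has at least $2a$ members, then freeness gives $\sum_{\pi\in F}|\pi A\cap A|\le a^2$. So the average of $|\pi A\mathbin\triangle A|$ over $F$ is at least $a$.

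Take $i=\lfloor2a/|Q|\rfloor$ and let $F$ be the set of products of $3i+1$ members of $Q$. If $F=G$, then $|F|=|O|\ge2a$. Otherwise the Cayley graph has a geodesic of length $3i$ starting at the identity. The unit balls around its vertices at distances $0,3,\dots,3i$ are disjoint, so $|F|\ge(i+1)|Q|\ge2a$. In either case,
\[a\le(3i+1)r\le a/2+r.\]
Thus $2a\le4r\le|Q|$, and we may use $F=Q$ for all the sets $A_{O,j}$ at once. Summing the averages gives $\|g-g_0\|_1\le r$.
\end{proof}

\begin{lemma}\label{lem:y}
Let $k=512$. If $y$ takes more than $N^{8k+1}$ values on $\cT$, then $\cT$ has at least $t$ skew sketches.
\end{lemma}
\begin{proof}
Distance here means the number of coordinates in which two vectors differ. At most $(|\Omega|(n+1))^{4k}\le N^{8k}$ values of $y$ lie within distance $4k$ of a given value. It therefore suffices to find, for each $\bT\in\cT$, a skew member of $\cT$ whose value lies within distance $4k$ of $y(\bT)$.

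Choose $\bT'\in\cT$ with $y(\bT')$ at distance more than $4k$ from $y(\bT)$. If voter $i$ has different top candidates $a$ in $\bT$ and $a'$ in $\bT'$, then both are maximal in $P_i$. Hence $P_i$ has an extension $\sigma_i$ beginning with $a,a'$, and $\sigma_i^*$ is also an extension. Obtain $\bT^1$ from $\bT$ by giving each such voter $\sigma_i$, and $\bT^2$ by giving each such voter $\sigma_i^*$. Then $\bT^1$ has the top candidates of $\bT$, $\bT^2$ has those of $\bT'$, and $y(\bT^1)=y(\bT^2)$.

If $y(\bT)$ and $y(\bT^1)$ are at distance at least $2k$, let $(\mathbf A,\mathbf A')=(\bT,\bT^1)$. Otherwise let $(\mathbf A,\mathbf A')=(\bT^2,\bT')$. In both cases $\mathbf A,\mathbf A'\in\cT$ have the same top candidates, and $y(\mathbf A)$ is at distance less than $2k$ from $y(\bT)$ and at least $2k$ from $y(\mathbf A')$.

Among the moves from $y(\mathbf A)$ to $y(\mathbf A')$, choose $k$ with distinct heads or $k$ with distinct tails. Their subsets $J$ give $2^k$ distinct values $y_J$ of $y$ on $\cT$, all within distance $4k$ of $y(\bT)$. Suppose that each $y_J$ is balanced by some $\pi_J$ of prime order, and let $Q$ be the set of these permutations. Lemma~\ref{lem:box}, applied to $y(\mathbf A)$ or its negative with $E_u=\{0,1\}$, gives $|Q|\ge2^{k/16}=2^{32}$.

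Define $g_J(\sigma)=y_J(\{\sigma,\sigma^*\})$. All $g_J$ agree outside a fixed set of at most $4k$ rankings, and $\|g_J-g_\emptyset\|_1\le4k$. As $\pi_J$ preserves $g_J$, we have $\|\pi_Jg_\emptyset-g_\emptyset\|_1\le8k$. Lemma~\ref{lem:iso} with $r=8k$ gives a $Q$-invariant $g_0$ such that all $g_J-g_0$ vanish outside a fixed set $W$ of at most $12k$ rankings. For all but at most one $J$, the vector $g_J-g_0$ is nonzero. It is preserved by $\pi_J$, so $\pi_J$ maps some member of $W$ into $W$. By freeness, $|Q|\le(12k)^2+1<2^{32}$, a contradiction.
\end{proof}

A sketch is a pair $(y,z)$, so Lemmas~\ref{lem:z} and~\ref{lem:y} together prove Lemma~\ref{lem:key}.

\subsubsection{The Algorithm}

\begin{lemma}\label{lem:list}
Given $\bP$, $X$, $s$ and a lot, a randomized polynomial-time algorithm, with exponentially small probability of error, either reports that $\cT=\cT(\bP,X,s)$ is rich or lists $\{f_\lambda(\bT):\bT\in\cT\}$.
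\end{lemma}
\begin{proof}
If $ms<n$, then $\cT$ is empty. Otherwise form a bipartite graph with the voters and $ms-n$ dummy nodes on one side, and $s$ copies of each candidate on the other. Join voter $i$ to the copies of the maximal elements of $P_i$, and each dummy to the copies of the candidates outside $X$. Perfect matchings describe exactly the choices of top candidates that occur in $\cT$. So we can find all pairs $(i,a)$ such that voter $i$ has top $a$ in some member of $\cT$.

\smallskip\noindent\emph{Step 1: rankings.}
For each such pair, enumerate by backtracking the extensions of $P_i$ with top $a$. If more than $nK+2n^2$ appear, report that $\cT$ is rich.

To justify this, fix the other voters as in some member of $\cT$ in which $i$ has top $a$, and vary the extension. Distinct extensions with top $a$ have distinct blurred rankings. A permutation balancing $y$ permutes the multiset of the $n$ blurred rankings. As $n\ge3$, it sends that of some voter other than $i$ to that of some voter other than $i$. This leaves at most $2n^2$ permutations. Each works for at most one extension, since a difference of distinct unit vectors is unbalanced. So we have at least $nK$ skew profiles, distinct as multisets. They share a ranking, so each is isomorphic to at most $n$ of them.

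If no report is made, the listed rankings and their images under $\sigma\mapsto\sigma^*$ form a set $\Omega$ of polynomial size. Replace each edge from $i$ to a copy of $a$ by one parallel edge for each extension listed for $(i,a)$. For any polynomially bounded weights on $\Omega$, Theorem~\ref{thm:mvv} now finds a member of $\cT$ of each attainable total weight.

Put $t=K|\Omega|$. By freeness, each profile is isomorphic to at most $|\Omega|$ multisets of rankings from $\Omega$. So $\cT$ is rich if it has $t$ skew members that are distinct as multisets.

\smallskip\noindent\emph{Step 2: sketches.}
Suppose that $L$ sketches have been found. Give the candidates and the blurred rankings within $\Omega$ independent random weights from $\{1,\dots,2L+2\}$. Let a ranking weigh as much as its top candidate and its blurred ranking together. The weight of a profile is then a random linear form in its sketch. A given missing sketch differs in weight from all $L$ known ones with probability at least $1/2$. By repeating the experiment, we find a new sketch if there is one. If more than $N^\beta$ sketches appear, report that $\cT$ is rich, as justified by Lemma~\ref{lem:key}.

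\smallskip\noindent\emph{Step 3: skew profiles.}
Now all $L$ sketches are known. Draw weights as above, from $\{1,\dots,L^2+1\}$, until they separate all the sketches. The weight of a profile then tells us whether it is skew. Draw a second, independent weight for every ranking of $\Omega$ from $\{1,\dots,2t\}$. If fewer than $t$ multisets are known, this separates a given missing multiset from all of them with probability at least $1/2$. Multiplying the first weight by $2tn+1$ and adding the second lets us prescribe both totals. Redrawing the second weight as needed, we can thus list the skew members of $\cT$ as multisets. If $t$ appear, report that $\cT$ is rich.

Otherwise, evaluate $f_\lambda$ on each listed skew profile. On the remaining profiles $f_\lambda=\Plu$, whose value is read from the sketch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the lot be good. Build a family $\mathcal F$ by running Lemma~\ref{lem:list} on $\cT(\bP,\{c\},s)$ for all $c$ and $s$. If the set is reported rich, add $\{c\}$ to $\mathcal F$. Otherwise add all listed winner sets. Since the lot is good, each member of $\mathcal F$ is the winner set of a completion. Conversely, each winner set $f_\lambda(\bT)$ contains a member of $\mathcal F$: consider any $c\in f_\lambda(\bT)$ and its plurality score $s$. A UCQ is monotone in the winner set, so it is necessary exactly when it holds for every member of $\mathcal F$.

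For possibility, enumerate the polynomially many assignments that satisfy the ordinary atoms of a disjunct and map its winner arguments to candidates. Each requires a set $X$ of candidates to win together, and the case $X=\emptyset$ is trivial. Run Lemma~\ref{lem:list} on $\cT(\bP,X,s)$ for all $s$. Since the lot is good, some completion has $X\subseteq f_\lambda(\bT)$ exactly when some run reports a rich set or lists a superset of $X$.

Lemma~\ref{lem:lot} gives the stated fraction of good lots. Fix one for each $(n,m)$. The advice for an input length consists of the lots for all $n$ and $m$ up to that length, and of random bits that work for all inputs of that length. Such bits exist by amplification and a union bound~\cite{Adl}.
\end{proof}

\subsection{Hardness under Standard Tie-Breaking}

Our rule reads the entire profile. We now show that familiar tie-breaking methods cannot replace it.

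\begin{definition}
A fair refinement $f$ of a scoring rule $r$ is \emph{standard} if $f(\bT)$ is determined by the following data: (i) how often each candidate occupies each position; (ii) how many voters prefer $a$ to $b$, for all $a,b$; and (iii) the multiset of rankings restricted to $r(\bT)$.
\end{definition}

This covers tie-breaking by further scoring rules, by Copeland, maximin or Kemeny scores, and by a runoff among the tied candidates under any fair rule. The case $f=r$ of the next theorem is the theorem of~\cite{KKS}, whose reduction we follow with a different profile.

\begin{theorem}\label{thm:standard}
$\Nec(q_{\mathsf{3w}})$ is coNP-hard under every standard refinement of every strict positional scoring rule $r$.
\end{theorem}
\begin{proof}
We reduce from tautology of a 3-DNF formula. By adding unused variables, assume that it has $\ell=2k+1\ge3$ variables. The candidates are the literals, grouped into blocks $B_i=\{x_i,\neg x_i\}$ for $i\in\mathbb Z_\ell$, and $\ell+1$ dummies. Thus $m=6k+4$. Choose $d$ with $r(m,d)>r(m,d+1)$. A \emph{slot} is a pair of adjacent positions. Besides the slot $D=\{d,d+1\}$, there is room for $3k$ further disjoint slots. Divide them into three groups of $k$.

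There are $3\ell$ voters of a first kind. For each choice of two groups, take their slots together with $D$, and create $\ell$ voters who fill these slots with the $\ell$ cyclic shifts of $(B_1,\dots,B_\ell)$. The dummies fill the other positions in a fixed order. Each block occupies $D$ three times and each of the $3k$ other slots twice. For every block and slot, order the block in opposite ways in two of its occurrences. Leave its third occurrence in $D$ unordered. A completion \emph{selects} the literal that it places first there.

Voters of the second kind list the blocks first and the dummies last. For each cyclic shift of the blocks and each cyclic shift of the dummies, create $m$ voters who put the positive literal first in every block, and $m$ who put the negative literal first. On average, these voters give a literal the mean of the first $2\ell$ scores, and a dummy the mean of the other scores. Comparing both means with $r(m,2\ell)$ shows that they differ by at least $\gamma/m$, where $\gamma=r(m,1)-r(m,m)>0$. There are more than $3\ell m$ such voters, while the first kind can favor a dummy by at most $3\ell\gamma$. So every literal beats every dummy. All literals score equally outside the unordered occurrences. Hence $r(\bT)$ is the set $S$ of selected literals.

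Fix a completion $\bT$. Let $\pi$ fix the dummies and map $B_i$ to $B_{i+1}$, taking selected literals to selected literals. The position counts are $\pi$-invariant by construction. Within each block, the selected literal wins the pairwise comparison by exactly one vote. All other pairwise counts, and the rankings restricted to $S$, depend only on the placement of blocks and dummies, which as a multiset is invariant under the cyclic shift. Thus $\bT$ and $\pi\bT$ have the same data, and $f(\bT)=f(\pi\bT)=\pi f(\bT)$. Since $\pi$ is transitive on $S$, we get $f(\bT)=S$.

Let $R$ contain the triple of literals of each disjunct. The winner sets are exactly the truth assignments, so $q_{\mathsf{3w}}$ is necessary if and only if the formula is a tautology.
\end{proof}

\subsection{Hardness with Negation for All Fair Pareto-Efficient Rules}

Theorem~\ref{thm:main} uses the monotonicity of queries to disregard winner sets that are not minimal. Negation lets a query detect those sets. Let
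\[q_\neg()\dla\Win(x),\Win(y),R(x,y,u,v),\neg\Win(u),\neg\Win(v).\]

\begin{theorem}\label{thm:neg}
$\Nec(q_\neg)$ is coNP-hard under every fair Pareto-efficient rule.
\end{theorem}
\begin{proof}
Given a 3-CNF formula with $\ell$ variables, take as candidates the literals, in blocks $B_i$ as above, and one more candidate $\bot$. Voter $i\in\mathbb Z_\ell$ has the partial order $B_i\succ B_{i+1}\succ\dots\succ B_{i-1}\succ\bot$, with every block unordered. The relation $R$ contains
\begin{itemize}
\item $(c,c,x_i,\neg x_i)$ for every candidate $c$ and every $i$;
\item $(x_i,\neg x_i,\bot,\bot)$ for every $i$;
\item $(\bar a,\bar a,b,c)$ for every clause $a\vee b\vee c$, where $\bar a$ is the complement of $a$.
\end{itemize}

Suppose that $q_\neg$ fails in a completion. There is a winner, so the first tuples force a winner in every block. By Pareto efficiency $\bot$ loses, so the second tuples allow only one winner per block. The third tuples show that the resulting assignment satisfies the formula.

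Conversely, given a satisfying assignment, let every voter put the true literal first in every block. Pareto efficiency excludes the false literals and $\bot$. Shifting the blocks cyclically, with true literals mapped to true literals, preserves the multiset of rankings. By fairness, the winners are exactly the true literals, and $q_\neg$ fails. Thus $q_\neg$ is necessary if and only if the formula is unsatisfiable.
\end{proof}

\section{Concluding Remarks}

The hardness theorem of~\cite{KKS} extends to all standard refinements of strict scoring rules and, with negation, to all fair Pareto-efficient rules. Without negation, it does not extend even to all fair refinements of plurality, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Our rule marks a limit on hardness theorems and is not a practical proposal: its lots are obtained probabilistically, and the degree of the running time is very large. It remains open whether an explicit rule can put necessary answers in P. We also do not know whether a tractable fair refinement of plurality can be monotone, in the sense that raising a winner in one ranking never makes that candidate lose.

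\end{document}
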